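# Objective Acceptance in Polychromatic Value-Based Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Bench-Capon showed that a Value-Based Argumentation Framework (VAF) can force an argument on every audience, and gave rules for recognising such arguments when there are two values. With unboundedly many values, recognition is coNP-complete even on trees. In this paper I ask which patterns of attack keep it easy when no restriction at all is placed on the values. As usual, audiences are total orders and no cycle of attacks is monochromatic.*

*The main result is a dichotomy covering every minor-closed class of attack graphs. Either objective and subjective acceptance can be decided in polynomial time, even when any fixed number of edges may be added to the graphs, or they are coNP-complete and NP-complete respectively as soon as one edge may be added. An explicit criterion, stated with seven families of excluded minors, says which case holds.*

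## 1. Introduction

A council debating a new road will hear appeals to health, trade, heritage, cost and safety, and its members will rank these differently. It is then useful to know which conclusions every member must accept regardless. Bench-Capon (2002) made this precise by attaching values to the arguments of Dung (1995), and called such conclusions *objectively acceptable*. His rules for identifying them (Properties 15–17 of that paper) use the parity of chains of arguments and assume two values. He showed by example that they fail for three, and left polychromatic frameworks for further work.

With a bounded number of values one can try every ranking. Without such a bound, objective acceptance is coNP-complete and subjective acceptance is NP-complete (Dunne and Bench-Capon 2004). They remain so on binary trees (Dunne 2007). On the positive side, Bench-Capon (2003) analysed single lines of argument, and Dunne (2010) gave a polynomial algorithm for trees in which both the degree and the number of branching vertices are bounded. Kim, Ordyniak and Szeider (2011) found further tractable classes by restricting how values are assigned. They require either a bipartite framework with at most two arguments per value, or bounded treewidth after arguments of equal value have been joined.

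I leave the values unrestricted and locate the boundary in terms of the attacks alone, for all minor-closed classes, up to one added edge. The tractable side contains Bench-Capon's cycles and Dunne's trees. It also contains graphs with unboundedly many branching vertices and cycles. The hard side begins with trees in which just one argument has more than one attacker.

Section 2 gives the definitions. Section 3 states the main theorem and describes the structure of the tractable graphs. Section 4 gives the algorithm, Section 5 proves hardness, and Section 6 concludes.

## 2. Value-Based Frameworks and Their Attack Graphs

**Definition 1:** A *VAF* is a tuple ⟨*AR, attacks, V, val*⟩, where *AR* is a finite set of arguments, *attacks* is a binary relation on *AR*, and *val* maps *AR* to a finite set *V* of values. Every directed cycle of attacks is assumed to carry at least two values. An *audience* is a strict total order on *V*.

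Given an audience, I write $a>b$ and $a\ge b$ for arguments whose values compare in that way. Argument $a$ *defeats* $b$ if it attacks $b$ and $a\ge b$. A cycle of defeats would be monochromatic, so defeat is acyclic. There is therefore a unique preferred extension (Dung 1995). Its members are *in* and the other arguments are *out*. Say that $a$ *refutes* $b$ if $a$ is in and defeats $b$. Then an argument is in exactly when nothing refutes it.

**Definition 2:** An argument is *objectively acceptable* if it is in for every audience, *subjectively acceptable* if it is in for at least one, and *indefensible* if it is in for none.

The *attack graph* is the simple undirected graph on *AR* that joins two arguments when either attacks the other. A *minor* of a graph is obtained by deleting vertices and edges and contracting edges. Equivalently, the minor has a *model*: disjoint connected *branch sets*, one for each of its vertices, adjacent wherever it has an edge. For a class $\mathcal C$ of graphs, $\mathcal C^{+r}$ consists of the graphs that belong to $\mathcal C$ after at most $r$ edges are deleted.

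**Definition 3:** A *$k$-leg* at a vertex is a path of $k$ further vertices whose first vertex is joined to it. A *fork* at a vertex is a path of three further vertices whose middle vertex is joined to it. The graph $\mathit{Spider}^k_n$ is a centre with $n$ disjoint $k$-legs, and $\mathit{Fork}_n$ is a centre with $n$ disjoint forks.

Four more graphs are made by joining $n$ copies of a *bead* in series, the vertex $t$ of each copy being the vertex $s$ of the next.

| Graph | Bead |
|---|---|
| $\mathit{Comb}_n$ | an edge $st$ with a 2-leg at $s$ |
| $\mathit{Diamond}_n$ | paths $s\,a\,t$ and $s\,b\,t$ |
| $\mathit{Banner}_n$ | paths $s\,a\,t$ and $s\,b\,t$, with a 1-leg at $a$ |
| $\mathit{Pentagon}_n$ | paths $s\,a\,t$ and $s\,b\,c\,t$ |

**Definition 4:** A graph is

- *$n$-shallow* if it has none of $\mathit{Spider}^3_n$, $\mathit{Banner}_n$, $\mathit{Pentagon}_n$ as a minor;
- *$n$-narrow* if it has none of $\mathit{Spider}^4_n$, $\mathit{Fork}_n$, $\mathit{Comb}_n$, $\mathit{Diamond}_n$ as a minor.

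A class is *tame* if, for some $n$, each of its graphs is $n$-shallow or $n$-narrow.

## 3. Properties of Polychromatic *VAFs*

Parity still settles matters when no argument is attacked twice. The following is essentially the analysis of lines of argument in Bench-Capon (2003), and I include it as the point of departure.

**Property 5:** *Suppose every argument has at most one attacker. Starting with $x$, follow attackers backwards, and divide the resulting sequence into maximal runs $C_0,C_1,\dots$ of equal value. Let $j$ be greatest such that $C_0,\dots,C_j$ exist and have distinct values. Then $x$ is objectively acceptable if and only if $|C_0|$ is odd and $|C_1|,\dots,|C_j|$ are even.*

**Proof:** For any audience, the longest path of defeats ending at $x$ consists of $C_0,\dots,C_i$ for some $i\le j$. Each such $i$ occurs: rank these values in increasing order, with that of $C_i$ highest of all. Finally, $x$ is in exactly when the path has an odd number of arguments. ∎

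With several attackers, lines of argument interact through the values they share. The main theorem says when this interaction can be controlled.

**Property 6 (main theorem):** *Let $\mathcal C$ be a minor-closed class of graphs.*

*(i) If $\mathcal C$ is tame then, for every fixed $r$, objective and subjective acceptance can be decided in polynomial time for VAFs with attack graph in $\mathcal C^{+r}$. This remains true if only the audiences extending a partial order on values, given in the input, are considered.*

*(ii) If $\mathcal C$ is not tame then, for VAFs with attack graph in $\mathcal C^{+1}$, objective acceptance is coNP-complete and subjective acceptance is NP-complete. This holds even when the attack relation is acyclic.*

Here are some tame classes.

- Paths and cycles, and trees with boundedly many leaves.
- Trees in which all vertices lie within distance two of one path. These are 3-shallow.
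- Graphs in which deleting $k$ vertices leaves components of at most two vertices, for fixed $k$. These are $(k+1)$-shallow, because each of the three excluded graphs contains $k+1$ disjoint connected triples. They include all graphs with a vertex cover of size $k$.

Unless P = NP, the added edge in (ii) cannot be omitted. Consider all minors of the disjoint unions $\mathit{Spider}^3_n\sqcup \mathit{Fork}_n$. This class is not tame. Yet each component of each member is 4-narrow or 4-shallow, so (i) applies one component at a time.

I begin the proof of (i) by disposing of the added edges.

**Property 7:** *If deleting at most $r$ edges makes $G$ $n$-shallow, then $G$ is $N$-shallow for $N=(r+1)(n+2)$. The same holds for narrow graphs.*

**Proof:** Take a model in $G$ of one of the graphs of Definition 4 with index $N$, and delete the edges. For a spider or $\mathit{Fork}_N$, the central branch set falls into at most $r+1$ parts and at least $N-r$ attachments survive. Some part keeps $n$ of them. For a series of beads, each deleted edge damages at most two consecutive beads, so $n$ consecutive beads survive. In either case the minor with index $n$ remains. ∎

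Next I show that shallow and narrow graphs consist of a few special vertices, a few long strings, and stars. For comparison, Allred and Ellingham (2025) describe exactly the graphs with no $\mathit{Spider}^2_3$ minor.

**Definition 8:** A *skeleton* of a connected graph consists of a set $H$ of *hubs* and some *strings*. A string is a sequence of *joints* $s_0,\dots,s_m$, with $m\ge2$, whose ends are distinct hubs. The inner joints of all the strings are distinct and are not hubs.

The components left after deleting hubs and joints are the *pieces*. A *port* of a piece is a vertex with a neighbour outside that piece. A piece adjacent to two consecutive joints *links* them. Each neighbour of an inner joint $s_i$ must either be $s_{i-1}$ or $s_{i+1}$, or lie in a piece whose outside neighbours are contained in $\{s_{i-1},s_i\}$ or in $\{s_i,s_{i+1}\}$.

The skeleton is *shallow* if:

- every piece has at most two vertices, or is a star whose only port is its centre;
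- consecutive joints are linked by at most one piece, or only by single vertices.

It is *narrow* if:

- every piece has at most two vertices, or is a star whose centre is not a port;
- every piece adjacent to an inner joint is a single vertex;
- consecutive joints are linked by at most one piece.

**Property 9:** *Fix $n$. Given a connected $n$-shallow ($n$-narrow) graph $G$ and a vertex $x$, one can find in polynomial time a shallow (narrow) skeleton with $x\in H$. The numbers of hubs and strings are bounded in terms of $n$.*

**Proof:** In both cases $G$ has no $\mathit{Spider}^4_n$ minor. Throughout, "bounded" means bounded in terms of $n$.

*Step 1: a central tree.* A *tail* of a connected set $K$ is a four-vertex path outside $K$ whose first vertex has a neighbour in $K$. Choose a connected set $K\ni x$ and disjoint tails $Q_1,\dots,Q_d$ of it, maximising first $d$ and then $|K|$. Then $d<n$. With $Q=\bigcup Q_i$, the set $K$ is a component of $G-Q$. Let $Z$ consist of $x$ and, for each $Q_i$, a neighbour in $K$ of its first vertex. Two facts follow.

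(a) No connected set $C$ with $Z\subseteq C\subseteq K$ has a tail inside $K$. Otherwise $C$ would have $d+1$ disjoint tails.

(b) $K\cup Q$ has no tail. Such a tail would attach to some $Q_i$. It could then replace $Q_i$, while $K$ grew to $K\cup Q_i$.

Let $T$ be a tree in $G[K]$ that contains $Z$ and has as few vertices as possible. The set $W=V(T)\cup Q$ is connected.

The graph $G-W$ has no path of seven vertices. Indeed, if a component contained one, every vertex of that component would start a four-vertex path within it: walk to the long path and follow its longer side. A component inside $K$ is adjacent to $T$, so this would contradict (a). Any other component avoids $K$ and is adjacent to $Q$, so this would contradict (b).

*Step 2: sites.* All leaves of $T$ are in $Z$. Cutting $T$ at $Z$ and at its branching vertices therefore gives fewer than $2n$ paths. Let $R$ be one of them. Removing the edges and inner vertices of $R$ from $T$ leaves two trees. Contract these in $G[K]$ to vertices $\sigma$ and $\tau$, and call the result $G_R$.

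Any $\sigma$–$\tau$ path, together with the two trees, gives a connected set containing $Z$. Hence $R$ is a shortest such path. Let $c_1,\dots,c_p$ be the vertices that each separate $\sigma$ from $\tau$, in their order on $R$.

Consecutive members of $\sigma,c_1,\dots,c_p,\tau$ lie in a common block. If they are not adjacent, Menger's theorem gives two internally disjoint paths between them in that block. Reroute $R$ along one of these. By (a), the other has at most three inner vertices. So consecutive members are at distance at most four on $R$.

In $G_R-\{c_1,\dots,c_p\}$, the component of $\sigma$ is adjacent only to $c_1$, and that of $\tau$ only to $c_p$. Every other component has neighbourhood $\{c_i\}$ or $\{c_i,c_{i+1}\}$ for some $i$. Let the *site* $\Sigma_i$ be $c_i$ together with these components. Sites are connected and consecutive sites are adjacent. An edge between $c_i$ and $c_j$ requires $|i-j|=1$.

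Sites from different paths of $T$ are disjoint. To see this, note that a site of $R$ is connected, meets $T$, and does so only in inner vertices of $R$. For any other path, it therefore lies in the component of that path's $\sigma$ or $\tau$.

*Step 3: bad sites.* Call $\Sigma_i$ *bad* if any of the following holds:

- $i=1$ or $i=p$;
- it is adjacent to $Q$;
- its components, taken as pieces at inner joints $s=c_i$ and $t=c_{i+1}$, break the conditions for a shallow (narrow) skeleton.

I claim that each $R$ has boundedly many bad sites. A vertex of $Q$ adjacent to $\Sigma_i$ obtains a 4-leg when $\Sigma_i,\dots,\Sigma_{i+3}$ are contracted. So it is adjacent to fewer than $4n+3$ sites of $R$. It remains to count the sites that are bad only for the third reason.

In the shallow case there are three possibilities.

1. Two components link $s$ and $t$, and one of them has at least two vertices.
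2. A component $Y$ contains a three-vertex path starting at a port, and every $s$–$t$ path in $\Sigma_i\cup\{t\}$ meets $Y$.
3. A component $Y$ contains such a three-vertex path, and some $s$–$t$ path in $\Sigma_i\cup\{t\}$ avoids $Y$.

These are exhaustive, since a piece with no three-vertex path from a port has the required shape.

In case 1, take an $s$–$t$ path through each of the two components. In case 2, $s$ and $t$ are not adjacent, so take two internally disjoint $s$–$t$ paths through $Y$. In either case, if one path has at least two inner vertices, we have a pentagon bead as a minor between $s$ and $t$. Otherwise one of the two inner vertices has a neighbour in its component that is on neither path, and we have a banner bead. In case 3 we have an $s$–$t$ path carrying a 3-leg.

Every $\Sigma_i$ with $i<p$ supplies a path from $c_i$ to $c_{i+1}$. So $n$ sites with the same outcome would give a $\mathit{Pentagon}_n$, $\mathit{Banner}_n$ or $\mathit{Spider}^3_n$ minor.

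In the narrow case, if $s$ and $t$ are non-adjacent or two components link them, we have a diamond bead. There are fewer than $n$ such sites. Otherwise $st$ is an edge and some component has at least two vertices, giving a 2-leg at $s$ or $t$. Any $2n+1$ such sites would give a $\mathit{Comb}_n$ minor. This proves the claim.

For each maximal run $\Sigma_i,\dots,\Sigma_j$ of good sites, take $c_i,\dots,c_{j+1}$ as a string. Let $H$ consist of $Q$ and all vertices of $T$ not strictly between the ends of a string. Then discard any string with no inner joint. The set $H$ contains $x$, and the numbers of hubs and strings are bounded.

The pieces in good sites satisfy Definition 8. Let $U$ be the union of the other pieces. It avoids $W$, and all its outside neighbours are hubs.

*Step 4: the remaining pieces.* Call 3-legs *forbidden* in the shallow case, and call 4-legs and forks forbidden in the narrow case. Take a maximal disjoint family of forbidden attachments lying in $U$ and attached to hubs. Move their vertices from $U$ to $H$, and repeat until there are none.

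The set $W$ together with the moved vertices stays connected, so each family has fewer than $2n$ members. By maximality, a member chosen after the first round is attached to a member from the preceding round. Seven non-empty rounds would thus give a path of at least seven vertices in $G-W$. Hence $H$ remains bounded.

In the shallow case, no port now starts a three-vertex path in its piece, as required. In the narrow case, consider a piece of at least three vertices in $U$, with a port $a$. There is no fork, so $a$ has just one neighbour $b$ in the piece. There is no 4-leg, so the piece is a star with centre $b$. Again because there is no fork, $b$ is not a port.

The tails in Step 1 can be found by exhaustive search, and $T$ is a minimum Steiner tree for boundedly many terminals (Dreyfus and Wagner 1971). All the other steps are plainly polynomial. ∎

## 4. Determining Status in Tame *VAFs*

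I shall describe the audiences that accept or reject an argument by constraints that are easy to solve. Suppose a non-empty set of values has been *fixed* in a given order, and consider only audiences that agree with this order. The other values are *free*.

**Definition 10:** A *comparison* $u>v$ has *upper side* $u$ and *lower side* $v$. A disjunction of comparisons is a *max-clause* if at most one free value occurs among its lower sides. It is a *min-clause* if at most one free value occurs among its upper sides. A *system* is a conjunction of clauses.

A single comparison is a clause of both kinds. I also allow weak comparisons, since $a\ge b$ is true when the values coincide and otherwise means $a>b$. A strict comparison between equal values is false and can be dropped.

The next property is an instance of the max-closed constraints of Jeavons and Cooper (1995). The proof is short enough to give.

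**Property 11:** *One can decide in polynomial time whether some audience satisfies a given system of max-clauses. The same holds for min-clauses.*

**Proof:** Give the $k$ fixed values the ranks $|V|,2|V|,\dots,k|V|$, and allow free values any rank from $1$ to $M=(k+1)|V|$. Every audience under consideration can be represented by such ranks. Conversely, breaking ties in a satisfying assignment of ranks preserves all its strict comparisons.

For max-clauses, start with all free values at rank $M$. While some clause is false, reduce the rank of its free lower side $v$ by one. Report failure if it has no such side, or if $v$ already has rank 1.

The current assignment $f$ always dominates every solution $g$. Suppose that $g\le f$, and that $g$ agrees with $f$ on the lower sides of the false clause. A comparison in that clause which is true under $g$ would then be true under $f$, a contradiction. So if a solution $g$ exists, then $v$ exists and $g(v)<f(v)$. The procedure is therefore correct, and it makes at most $M|V|$ reductions. For min-clauses, reverse the order. ∎

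**Proof of Property 6(i):** Let $x$ be the argument in question, and keep only its component of the attack graph. By Properties 7 and 9 we can find a shallow or narrow skeleton with $x\in H$ and with boundedly many hubs and strings.

I use only max-clauses in the shallow case, and only min-clauses in the narrow case. A *description* of a condition on audiences is a list of systems, computable in polynomial time, whose disjunction is equivalent to that condition. Descriptions can be combined by polynomially many disjunctions, or by boundedly many conjunctions.

*Step 1: the hubs.* Try every order of the hubs' values, regarding these values as fixed. Also try every labelling $\lambda$ of the hubs as in or out. There are boundedly many choices. Guessing labels on a small set is the backdoor method of Dvořák, Ordyniak and Szeider (2012).

For a hub $h$, form $\mathit{VAF}_h$ by deleting all attacks made by $h$, all attacks on other hubs, and all other hubs labelled out. A deleted hub counts as out.

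For any audience, $\lambda$ is correct if and only if each hub $h$ has status $\lambda(h)$ in $\mathit{VAF}_h$. To see this, list the arguments so that all defeats go forwards. Suppose $\lambda$ is correct on the hubs before $h$. By induction along the list, $h$ and all non-hubs before it have the same status in $\mathit{VAF}_h$ as in the original framework. Induction over the hubs now gives the equivalence.

It therefore suffices to describe "$h$ is in" and "$h$ is out" in $\mathit{VAF}_h$. Whether another hub refutes $h$ is already determined. The remaining attackers of $h$ lie in pieces adjacent only to hubs, or belong to strings that end at $h$.

*Step 2: pieces adjacent only to hubs.* For $y$ in such a piece, let $E(y)$ be the conjunction of the comparisons $y>g$ over the hubs $g$ that attack $y$ in $\mathit{VAF}_h$. It says that no hub refutes $y$. Let $a$ be an attacker of $h$ in the piece, and let $b$ range over the attackers of $a$ in the piece. If $b$ defeats $a$, then $a$ cannot defeat $b$.

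In the shallow case, $b$ has no neighbour in the piece except $a$. So $a$ refutes $h$ exactly when

$$a\ge h\ \wedge\ E(a)\ \wedge\ \bigwedge_b\big(a>b\ \vee\ \neg E(b)\big).$$

This is a system of max-clauses. Its negation is

$$h>a\ \vee\ \neg E(a)\ \vee\ \bigvee_b\big(b\ge a\ \wedge\ E(b)\big).$$

Here every lower side is $a$ or a hub. Moreover, $E(b)$ is non-trivial only if $b$ is a port, in which case the piece is $\{a,b\}$. Distributing therefore gives one system of polynomially many max-clauses.

In the narrow case there is at most one $b$. Let $c$ range over its attackers in the piece other than $a$. Each $c$ has no neighbour in the piece except $b$. So $a$ fails to refute $h$ exactly when

$$h>a\ \vee\ \neg E(a)\ \vee\ \Big(b\ge a\ \wedge\ E(b)\ \wedge\ \bigwedge_c\big(b>c\ \vee\ \neg E(c)\big)\Big),$$

where the last term is absent if there is no $b$. Every upper side is $b$ or a hub, so distributing gives one system of polynomially many min-clauses. The negation expands into polynomially many conjunctions of comparisons.

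In both cases, then, "some such $a$ refutes $h$" has a description, and "no such $a$ refutes $h$" is a single system.

*Step 3: strings.* Let $h=s_0,\dots,s_m$ be a string, read from the end $h$. For each inner joint $s_i$, delete all the attacks it makes except those on $s_{i-1}$ and on pieces linking $s_{i-1}$ and $s_i$. Since $s_m$ is unattacked or deleted, none of these deleted attacks lies on a simple directed path to $h$. Defeat is acyclic, so the status of $h$ is unchanged.

For an attacker $a$ of a joint $s$, lying in a piece, put

$$P(a,s):=\ a\ge s\ \wedge\ \bigwedge_b a>b,$$

where $b$ ranges over the attackers of $a$ in its piece. This says that $a$ would refute $s$ if its piece received no attack from outside. Its negation is one max-clause in the shallow case, and one comparison in the narrow case.

Write $s=s_i$ and $t=s_{i+1}$. Let $\mathit{Hit}_i$ say that $s$ is refuted by $t$ or by an argument in a piece linking $s$ and $t$.

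If $i>0$, every other attacker $a$ of $s$ lies in a piece that receives outside attacks only from $s$. By acyclicity, those attacks do not affect whether $a$ refutes $s$. Thus, with $a$ ranging over these other attackers,

$$s\text{ is out}\iff \mathit{Hit}_i\ \vee\ \bigvee_a P(a,s).\tag{1}$$

I claim that $\mathit{Hit}_i$ and its negation can each be written as

$$D\ \vee\ (S\ \wedge\ t\text{ has one specified status}),\tag{2}$$

where $D$ is a description and $S$ is a single system, both computed from these two joints and the pieces linking them. The second term may be absent.

Let $A$ be the set of attackers of $s$ in the linking pieces, and let $P=\bigvee_{a\in A}P(a,s)$. Then $P$ is a description and $\neg P$ is a single system.

*Case 1: $t$ attacks $s$.* Unless $t$ refutes $s$, it refutes no argument ranked at least as high as $s$. Hence

$$\mathit{Hit}_i\iff P\vee(t\ge s\wedge t\text{ in}),$$
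$$\neg\mathit{Hit}_i\iff(\neg P\wedge s>t)\vee(\neg P\wedge t\text{ out}).$$

In the remaining cases, $t$ does not attack $s$.

*Case 2: $A=\{a\}$ and $t$ attacks $a$.* Unless $t$ refutes $a$, it refutes no argument ranked at least as high as $a$. Here $P$ is a conjunction of comparisons, and

$$\mathit{Hit}_i\iff(P\wedge a>t)\vee(P\wedge t\text{ out}),$$
$$\neg\mathit{Hit}_i\iff\neg P\vee(t\ge a\wedge t\text{ in}).$$

*Case 3: $A=\{a\}$, and $t$ does not attack $a$ but attacks an attacker $b$ of $a$.* Then $b$ is a port, so the piece is $\{a,b\}$, and

$$\mathit{Hit}_i\iff(a\ge s\wedge a>b)\vee(a\ge s\wedge t\ge b\wedge t\text{ in}),$$
$$\neg\mathit{Hit}_i\iff s>a\vee(b\ge a\wedge b>t)\vee(b\ge a\wedge t\text{ out}).$$

*Case 4: $|A|\ge2$.* The skeleton is then shallow. Either all the linking pieces are single vertices, or the only one is an edge with both ends in $A$.

In both situations, $\mathit{Hit}_i$ holds exactly when some $a\in A$ with $a\ge s$ is not refuted by $t$. For if such an $a$ is refuted by the other end of its edge, then that other end refutes $s$. Let $A_1$ be the members of $A$ attacked by $t$, and let $A_0=A\setminus A_1$. Then

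$$\mathit{Hit}_i\iff\bigvee_{A_0}a\ge s\ \vee\ \bigvee_{A_1}(a\ge s\wedge a>t)\ \vee\ \Big(\Big[\bigvee_A a\ge s\Big]\wedge t\text{ out}\Big),$$

$$\neg\mathit{Hit}_i\iff\bigwedge_A s>a\ \vee\ \Big(\Big[\bigwedge_{A_0}s>a\ \wedge\ \bigwedge_{A_1}(s>a\vee t\ge a)\Big]\wedge t\text{ in}\Big).$$

Both expressions in square brackets are systems of max-clauses.

In every other case $\mathit{Hit}_i$ is equivalent to $P$. This proves the claim.

The status of $s_m$ is known. Work back along the string, using (1) and (2) to describe both statuses of each inner joint. Form (2) uses only one of the two descriptions for $t$, and conjoins it with a single system. Each step therefore adds polynomially many systems, and adds polynomially many clauses to each existing system. We obtain descriptions of $\mathit{Hit}_0$ and of its negation.

*Step 4: assembly.* There are boundedly many strings and hubs. Steps 1–3 therefore give a description of "$\lambda$ is correct". Add the comparisons of the given partial order to each of its systems, and test each system by Property 11. The argument $x$ is subjectively acceptable exactly when some test succeeds with $\lambda(x)$ in. It is objectively acceptable exactly when no test succeeds with $\lambda(x)$ out. ∎

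## 5. Hardness in the Remaining *VAFs*

Write $\mathit{Spider}^3_n\cdot\mathit{Fork}_n$ for these two graphs with their centres identified.

**Property 12:** *A minor-closed class that is not tame contains every member of at least one of the following families:*

$$\mathit{Spider}^4_n,\qquad \mathit{Banner}_n,\qquad \mathit{Pentagon}_n,\qquad \mathit{Spider}^3_n\cdot\mathit{Fork}_n,$$
$$\mathit{Spider}^3_n\sqcup\mathit{Fork}_n,\qquad \mathit{Spider}^3_n\sqcup\mathit{Comb}_n,\qquad \mathit{Spider}^3_n\sqcup\mathit{Diamond}_n.$$

**Proof:** In each family, every member is a minor of the next. Suppose none of the first three families lies wholly in the class. Then, for all large $N$, some $G$ in the class has both a $\mathit{Spider}^3_N$ minor and a $\mathit{Fork}_N$, $\mathit{Comb}_N$ or $\mathit{Diamond}_N$ minor. It suffices to show that, given $n$, a large enough $N$ forces one of the last four graphs with index $n$.

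I use the standard star–comb argument, with $M$ large relative to $n$ and $N$ large relative to $M$. Take a model of $\mathit{Spider}^3_N$ or $\mathit{Fork}_N$. In its central branch set, take a minimal tree meeting the $N$ attaching edges, and add those edges to it. The resulting tree has $N$ leaves. So it has either a vertex of degree at least $M$, or a path through $M$ branching vertices.

The first outcome gives a model with index $M$ whose central branch set is a single vertex. The second gives, as a minor, a path with attachments at $M$ distinct vertices. If these attachments are 3-legs, it has $\mathit{Spider}^3_n\sqcup\mathit{Comb}_n$ as a minor and we are done. If they are forks, it has $\mathit{Comb}_{M-1}$ as a minor.

We may therefore assume two things about $G$. It contains, as a subgraph, a vertex $v$ with $n+1$ disjoint 3-legs. It also has a model of $\mathit{Comb}_{M-1}$, of $\mathit{Diamond}_M$, or of $\mathit{Fork}_M$ with a single central vertex $v'$.

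Keep $n$ of the legs, avoiding $v'$ if it is defined. This spider has $3n+1$ vertices, so it meets at most $3n+1$ branch sets of the second model. Hence $n$ consecutive beads, or $n$ forks, are untouched. We obtain one of the three disjoint unions, or $\mathit{Spider}^3_n\cdot\mathit{Fork}_n$ if $v=v'$. ∎

**Proof of Property 6(ii):** An audience can be evaluated in polynomial time, which gives membership in NP and coNP.

For hardness, take a formula with variables $y_1,\dots,y_k$ and three literals per clause. For each family of Property 12, I construct an acyclic *VAF* with an argument $\rho$, of a value called $0$, that is subjectively acceptable exactly when the formula is satisfiable. I also add an argument $x$ of value $0$, attacked only by $\rho$. Then $x$ is objectively acceptable exactly when the formula is unsatisfiable. Differently named values are distinct unless stated otherwise.

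A *leg* $(v_1,\dots,v_j)$ at an argument $s$ is a path of new arguments with these values. The first attacks $s$, and each of the others attacks its predecessor. The leg fails to refute $s$ under the following conditions.

| Leg | Condition |
|---|---|
| $(v_1)$ | $s>v_1$ |
| $(v_1,v_2)$ | $s>v_1\vee v_2\ge v_1$ |
| $(v_1,v_2,v_3)$ | $s>v_1\vee(v_2\ge v_1\wedge v_2>v_3)$ |
| $(v_1,v_2,v_3,v_4)$ | $s>v_1\vee(v_2\ge v_1\wedge(v_2>v_3\vee v_4\ge v_3))$ |

A *step* from $s$ to $t$ is a new argument with the value of $s$, which attacks $s$ and is attacked by $t$. It fails to refute $s$ exactly when $t$ is in and $t\ge s$.

*The five families containing spiders.* Give each literal $\ell$ a value $f_\ell$, and call it *high* if $f_\ell>0$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take new values $c_1,c_2,c_3$ and put the three legs $(f_{\ell_j},c_j,c_{j+1})$ at $\rho$, with indices modulo 3.

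If $\rho$ is in, the three values $f_{\ell_j}$ cannot all be high, as that would force $c_1>c_2>c_3>c_1$. If at most two are high, all three conditions can be met by ranking the $c_j$ suitably above the values that are not of this kind.

It remains to force at least one of $f_{y_i},f_{\neg y_i}$ to be high for each $i$, while permitting every choice of exactly one per variable. This will suffice. From an audience accepting $\rho$, make one literal with a high value false for each variable; every clause then has a true literal. Conversely, from a satisfying assignment, make exactly the values of false literals high.

1. **$\mathit{Spider}^3\cdot\mathit{Fork}$.** For each $i$, attack $\rho$ by an argument of value $0$ which has two unattacked attackers, of values $f_{y_i}$ and $f_{\neg y_i}$. This argument is out exactly when one of the two values is high.

2. **$\mathit{Spider}^3\sqcup\mathit{Fork}$.** Make a step from $\rho$ to a new argument $\rho'$ of value $0$, and put the forks of item 1 at $\rho'$. The attack made by $\rho'$ is the added edge.

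3. **$\mathit{Spider}^4$.** Put the legs $(0,u_i,w_i,f_{\neg y_i})$ and $(0,w_i,u_i,f_{y_i})$ at $\rho$. They require $u_i,w_i>0$ and
$$(u_i>w_i\ \vee\ f_{\neg y_i}>w_i)\ \wedge\ (w_i>u_i\ \vee\ f_{y_i}>u_i).\tag{3}$$
So one of the two literal values is high. Either one alone suffices, if it is ranked above $u_i$ and $w_i$ and these two are ordered appropriately.

4. **$\mathit{Spider}^3\sqcup\mathit{Comb}$.** Make a step to $\rho'$ as in item 2. From $\rho'$ run two sequences of steps, one through arguments of values $u_1,\dots,u_k$ and one through arguments of values $w_1,\dots,w_k$. Put the leg $(w_i,f_{\neg y_i})$ at the $i$th argument of the first sequence, and $(u_i,f_{y_i})$ at that of the second. If $\rho$ is in, then again $u_i,w_i>0$ and (3) holds. For the converse, rank the pairs $\{u_i,w_i\}$ above $0$ in increasing order of $i$, and proceed as in item 3.

5. **$\mathit{Spider}^3\sqcup\mathit{Diamond}$.** Take arguments $s_0,\dots,s_k$ of values $w_0=0,w_1,\dots,w_k$. Let $s_0$ attack $\rho$, which is the added edge. For $i\ge1$, let $s_i$ attack two arguments of values $f_{y_i}$ and $f_{\neg y_i}$, both of which attack $s_{i-1}$. Put the leg $(w_k)$ at $s_k$, so that $s_k$ is out. Put the legs $(0,w_i,f_{y_i})$ and $(0,w_i,f_{\neg y_i})$ at $\rho$.

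   These last legs require $w_i$ to exceed $0$ and both literal values. Given this, $s_{i-1}$ is out exactly when $s_i$ is out and one of the literal values exceeds $w_{i-1}$. Since $\rho$ needs $s_0$ to be out, one value of each pair is high. For the converse, place the chosen value between $w_{i-1}$ and $w_i$, and the other below $0$.

In each item the attack graph, without its added edge if there is one, is a minor of a member of the stated family.

*Banners and pentagons.* For distinct values $v\ne0$ and $v'$, the legs $(0,v)$ and $(v',v)$ at $\rho$ together require exactly that $v>0$ and $v>v'$. Use such legs to impose

$$0<\{u_1,w_1\}<m_1<t_1<\dots<\{u_k,w_k\}<m_k<t_k<Z_1<Z_2<\cdots,$$

where $Z_j=\{z_j^1,z_j^2,z_j^3\}$ belongs to clause $j$. No order is imposed within a set.

Each literal $\ell$ of $y_i$ has three further values, $p=p_\ell$, $q=q_\ell$ and $c=c_\ell$. Write $m=m_i$ and $t=t_i$. Let $(s,b)$ be $(u_i,w_i)$ if $\ell=y_i$, and $(w_i,u_i)$ if $\ell=\neg y_i$. Impose also $s<q<t$, $c>m$ and $c>p$. Assume for now that all the imposed comparisons hold.

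For each literal I build a *gate* from an argument $\alpha$ of value $s$ to an argument $\omega$ of value $t$, with two properties.

- **(G1)** If $\alpha$ is in, then $\omega$ is in, and $b>s$ or $p<t$.
- **(G2)** If $b>s$ or $p<0$, then $q$ and $c$ can be ranked so that $\alpha$ is in whenever $\omega$ is.

In both kinds of gate, the only attacker of $\alpha$ is an argument $\alpha'$ of value $s$. So $\alpha$ is in exactly when $\alpha'$ is out.

In the *banner gate*, $\alpha'$ has two attackers, of values $q$ and $b$, and the first has the leg $(p)$. Both are attacked by an argument of value $t$ whose only attacker is $\omega$. Then $\alpha$ is in exactly when $\omega$ is in and either $b>s$ or $q>p$. Both properties follow.

For the other gate, define a *pentagon* $(v;v',v'')$ from $\gamma$ to $\delta$ to be two paths of attacks,

$$\delta\to v\to\gamma\qquad\text{and}\qquad\delta\to v''\to v'\to\gamma,$$

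where the three new arguments are named by their values. The *pentagon gate* has arguments $\mu,\mu'$ of value $m$, with $\mu'$ attacking $\mu$. It has a pentagon $(b;s,q)$ from $\alpha'$ to $\mu$, and a pentagon $(q;m,c)$ from $\mu'$ to $\omega$. The imposed comparisons give

$$\alpha'\text{ out}\iff(b>s\wedge\mu\text{ out})\vee(q<m\wedge\mu\text{ in}),$$
$$\mu\text{ in}\iff\mu'\text{ out}\iff(q>m\wedge\omega\text{ out})\vee(c<t\wedge\omega\text{ in}).$$

This gate is accompanied by a separate *guard*, which is a pentagon $(s;b,q)$ from an argument $\gamma$ of value $s$ to an argument $\delta$ of value $m$. The guard fails to refute $\gamma$ exactly when $\delta$ is in and

$$s>b\ \vee\ q>m.\tag{4}$$

Suppose (4) holds. If $q<m$, then $b<s$, and $\alpha$ is in exactly when $\omega$ is in and $c<t$. If $q>m$, then $\alpha$ is in exactly when $\omega$ is in, $b>s$ and $c>t$. Since $p<c$, this gives (G1).

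For (G2), if $b>s$, put $q$ between $m$ and $t$, and put $c$ above both $t$ and $p$. If instead $b<s$ and $p<0$, choose $s<q<m<c<t$. Both choices satisfy (4).

Now make a step from $\rho$ to an argument $\rho'$ of value $0$. The attack made by $\rho'$ is the added edge. Start arms 1 and 2 at $\rho$, and arms 3 and 4 at $\rho'$, as follows.

- For $i=1,\dots,k$ in turn, arm 1 takes a step to an argument of value $u_i$ and then passes through the gate of $y_i$. Arm 2 does the same with $w_i$ and $\neg y_i$.
- In the pentagon case, arms 3 and 4 are built like arms 1 and 2, with guards in place of gates. In the banner case they are so far empty.
- For $e=1,2,3$, arm $e$ continues by steps through arguments of values $z_1^e,z_2^e,\dots$. The $j$th of these has the leg $(z_j^{e+1},p_\ell)$, where $\ell$ is the $e$th literal of clause $j$ and superscripts are taken modulo 3.

Suppose $\rho$ is in. Then the imposed comparisons hold and $\rho'$ is in. Induction along arms 3 and 4 shows that the ends of all their steps and guards are in, and that every guard's condition (4) holds. By (G1), the ends of all steps and gates on arms 1 and 2 are in as well.

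Call $\ell$ true if $p_\ell>t_k$. For each variable, $b>s$ fails for one of its two literals, and by (G1) that literal is not true. For each clause $j$, some comparison $z_j^e>z_j^{e+1}$ fails. The corresponding leg then forces $p_\ell>z_j^{e+1}>t_k$. So the true literals are consistent and meet every clause.

Conversely, take a satisfying assignment. Put $p_\ell$ below $0$ for false literals, and above all the $Z_j$ for true ones. Order each pair $u_i,w_i$ so that $b>s$ for the true literal, and rank each $q$ and $c$ by (G2). In clause $j$, choose the position $e$ of a true literal and set $z_j^{e+1}>z_j^{e+2}>z_j^e$. All the imposed comparisons, guard conditions and clause conditions now hold. Working inwards from the ends of the arms shows that $\rho$ is in.

Finally, delete the added edge. Two components remain. Each is a series of edges and beads, with legs of at most two vertices at the junctions. A banner or pentagon bead can be reduced to a single edge, contracted to a vertex carrying a 2-leg, or removed. So the whole graph is a minor of $\mathit{Banner}_N$ or $\mathit{Pentagon}_N$ respectively, for large $N$. All the constructions take polynomial time. ∎

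## 6. Concluding Remarks

For every minor-closed class of attack graphs, Property 6 determines whether objective acceptance stays tractable with arbitrarily many values, once a fixed positive number of edges may be added. In the tame classes, the role of chain parity passes to a polynomial list of systems of comparisons, each of which can be solved greedily. The same method decides acceptance when the parties already agree on part of the ranking, a notion raised by Bench-Capon (2002). In the other classes, with one edge added, objective acceptance has no polynomially checkable certificates unless NP = coNP.

The construction for $\mathit{Spider}^4$ needs no added edge, and in it only $\rho$ has more than one attacker. So the hypothesis of Property 5 cannot be waived for even one argument without making the problem coNP-complete.

Two questions remain open. The degree of my polynomial depends on the class and on $r$, and I have not tried to minimise it. Also, I have not classified all minor-closed classes when no edge may be added. The example following Property 6 shows that the criterion there must be different, unless P = NP.
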